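# The Exact Sample Cost of Differentially Private Chi-Squared Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many additional samples a differentially private test needs in order to match the power of Pearson's chi-squared test. For a fixed privacy parameter $\epsilon$ and all large $n$, the answer is a constant. For goodness of fit, matching the whole power function costs $(1/p_{(1)}+1/p_{(2)})/(\cosh\epsilon-1)$ samples, up to rounding, where $p_{(1)},p_{(2)}$ are the two smallest null probabilities. Matching it at one prescribed effect size can be far cheaper. For a uniform null on $d$ cells and $\epsilon\le1$, that cost is of order $\log d/\epsilon^2$, whereas the chi-squared test on Laplace-noised counts needs $8d/\epsilon^2$.

The result covers independence testing and every other log-linear null with at least two degrees of freedom. Our tests are $\epsilon$-differentially private and control Type I error with no asymptotic remainder. The matching lower bound holds for all $(\epsilon,o(1))$-differentially private tests.

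## 1 Introduction

Chi-squared tests are routinely applied to medical, genetic and survey records, and their outcomes can reveal information about participants. Differential privacy [DMNS06] limits this risk by randomizing the outcome, which lowers power. Anyone planning a private study therefore needs to know how many more participants to recruit.

Gaboardi, Lim, Rogers and Vadhan [GLRV16] built private chi-squared tests from noisy cell counts. For goodness of fit, they proved a finite-sample significance guarantee and found the limit law of the Gaussian-noised statistic under the null and under local alternatives. They assessed their independence tests, and the number of additional samples, by simulation. They proposed two directions for further work: determining effective sample sizes, and building powerful calibrated tests from distance scores.

Limit laws cannot settle the first question when $\epsilon$ is fixed, because a bounded number of samples changes the power only by $O(1/n)$. We compare power functions to accuracy $o(1/n)$ and show that a distance-score test attains the smallest possible sample size.

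### 1.1 Contributions

Our main result, Theorem 5.1, identifies a threshold $K$ for each range of effect sizes. If $j>K$, our test `DistChi` on $n+j$ samples matches the exact Pearson test on $n$ samples at *every* alternative in the range. If $j<K$, no private test does. We give closed forms for $K$ for a single effect size and for the whole power function.

We also compute the cost of the goodness of fit tests of [GLRV16], giving them exact critical values and asking only that they match Pearson's power on average over directions (Theorem 7.1). For a uniform null and their parameters $\epsilon=0.1$ and $\delta=10^{-6}$, the thresholds, rounded up, are as follows.

| $d$ | Optimal, one effect size | Optimal, all alternatives | Laplace counts | Gaussian counts |
|---|---|---|---|---|
| 4 | 1,336 | 1,599 | 3,200 | 23,214 |
| 100 | about 5,150 | 39,967 | 80,000 | 580,347 |

The results hold for all sufficiently large $n$, with the model and $\epsilon$ fixed. We do not quantify how large $n$ must be. We need at least two degrees of freedom, so binomial data and $2\times2$ independence are not covered.

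## 2 Related Work

The closest works are [GLRV16], the independent work of Wang, Lee and Kifer [WLK15], and the projected statistic of Kifer and Rogers [KR17], which Theorem 7.1 also covers. Vu and Slavković [VS09] and Dolera and Favaro [DF21] derive sample size adjustments for particular noise mechanisms. These adjustments do not bound what other private tests can achieve.

Optimal private sample complexities are known up to constant factors for identity testing [ASZ18] and simple hypotheses [CKMSU19], and near-optimal bounds are known for independence [ADKR19]. Smith [Smi11], for estimation, and Chen, Pasupathy and Awan [CPA26], for simple and monotone likelihood ratio hypotheses, obtain relative efficiency one. Such results locate the private sample size within a constant factor or a factor $1+o(1)$. We locate it to the integer. Awan and Slavković [AS18] found exactly optimal private tests for binomial data, but such uniformly optimal tests need not exist in higher dimensions [AV23]. Kim and Schrab [KS23] obtain finite-sample validity for private independence tests by permutation.

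Several of our ingredients come from earlier work. Comparing procedures by a difference of sample sizes is the *deficiency* of Hodges and Lehmann [HL70]. Localizing a power difference near the critical boundary is standard in higher-order efficiency theory [BCZ81]. Privatizing the distance to that boundary appears in [JS13, KFS17, DMS21], and scaling noise to local sensitivity in [NRS07]. Lemma 3.1 is an instance of the optimality of geometric noise [GRS12]. Lemma 5.4 is a weighted form of Landau's classical lattice point estimate. Estimates of this kind were applied to chi-squared statistics in [Ess45, Yar72].

## 3 Differential Privacy Preliminaries

A *table* of size $m$ is a vector $x$ of $d$ nonnegative integers with sum $m$. Changing one record turns it into a *neighbor* $x+e_i-e_{i'}$. A test is a function $\psi$ giving the probability of rejection at each table. It is $(\epsilon,\delta)$-differentially private if, for all neighbors $x,x'$,

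$$\psi(x)\le e^\epsilon\psi(x')+\delta,\qquad 1-\psi(x)\le e^\epsilon(1-\psi(x'))+\delta. \tag{1}$$

Restricting to tables loses nothing, since randomly permuting the records preserves both privacy and power.

The two-sided geometric law with parameter $\epsilon$ has mass proportional to $e^{-\epsilon|l|}$ at $l\in\mathbb Z$. Its variance is
$$v_\epsilon=\frac1{\cosh\epsilon-1}<\frac2{\epsilon^2}.$$

**Lemma 3.1.** *For every $\zeta>0$ there are $J$ and $\delta_0>0$ with the following property. If consecutive terms of $\psi_{-J},\dots,\psi_{J-1}\in[0,1]$ satisfy (1) with $\delta\le\delta_0$, then for all $\theta\in[0,1]$,*
$$\sum_{l=-J}^{J-1}|l+\theta|\,\bigl|\psi_l-\mathbf 1\{l\ge0\}\bigr|\ge v_\epsilon/2-\zeta .$$

*Proof.* Put $q=e^{-\epsilon}$, $A=1-\psi_0$ and $B=\psi_{-1}$. For $0\le l<J$, (1) gives $1-\psi_l\ge q^lA-l\delta$ and $\psi_{-1-l}\ge q^lB-l\delta$. Up to an error $O(Jq^J+J^3\delta)$, the sum is therefore at least
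$$A\sum_{l\ge0}(l+\theta)q^l+B\sum_{l\ge0}(l+1-\theta)q^l=\frac{\theta(A+qB)+(1-\theta)(qA+B)}{(1-q)^2}.$$
By (1) for $\psi_{-1}$ and $\psi_0$, both $A+qB$ and $qA+B$ are at least $q-\delta$. Finally, $q/(1-q)^2=v_\epsilon/2$. ∎

## 4 Hypothesis Testing Preliminaries

We write $E_p$ for expectation when the table is multinomial with cell probabilities $p$. Fix $\alpha\in(0,1)$. A test has *level* $\alpha$ if $E_p\psi\le\alpha$ for all $p\in H_0$. Products, quotients, square roots and logarithms of vectors are taken coordinatewise.

Fix a positive probability vector $p^0$ and a subspace $\mathcal M\subset\mathbb R^d$ that is spanned by integer vectors and contains the constant vectors. The *log-linear* null $H_0$ is the closure of
$$H_0^+=\Bigl\{\pi>0:\ \textstyle\sum_i\pi_i=1,\ \log(\pi/p^0)\in\mathcal M\Bigr\}.$$
Put $N=\mathcal M^\perp$ and $k=\dim N$. **We assume $k\ge2$.** Goodness of fit is the case where $\mathcal M$ consists of the constants, with $k=d-1$. Independence in an $R\times C$ table is the case where $p^0$ is uniform and $\mathcal M$ consists of sums of row and column effects, with $k=(R-1)(C-1)$.

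We use the standard mean value parametrization (see [BFH75]). Every coset $p+N$ containing a positive probability vector contains exactly one $\Pi(p)\in H_0^+$, which depends smoothly on the coset. For a table of size $m$, the maximum likelihood estimate is $\hat\pi=\Pi(x/m)$. Pearson's statistic is $|z|^2$, where
$$z=\frac{x-m\hat\pi}{\sqrt{m\hat\pi}}\in V_{\hat\pi},\qquad V_\pi=\{y/\sqrt\pi:y\in N\}.$$

A *fibre* $F$ is the set of tables in one coset of $N$. For independence, it is the set of tables with given margins. Under $H_0^+$, the conditional law on $F$ is $P_F(x)\propto\prod_i(p_i^0)^{x_i}/x_i!$, whatever the unknown parameter.

Our benchmark is the *exact Pearson test* $\phi_n$ on $n$ samples. On each fibre it rejects when $|z|>r_F$, randomizing at equality, so that $E_F\phi_n=\alpha$. Where $\hat\pi$ is undefined we set $\phi_n=\alpha$. Let $r$ be the $1-\alpha$ quantile of $\chi_k=\sqrt{\chi_k^2}$, and let $\kappa$ be the density of $\chi_k$ at $r$.

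## 5 Goodness of Fit and Independence Testing

Fix a nonempty compact set $\mathcal C\subset H_0^+$ that is the closure of its interior relative to $H_0^+$. For goodness of fit, $\mathcal C=\{p^0\}$. For independence, $\mathcal C$ is a region of marginals at which power is wanted. The alternatives with effect size in $I$ are the probability vectors in
$$\mathcal A_n(I)=\bigl\{\pi+\sqrt\pi\,h/\sqrt n:\ \pi\in\mathcal C,\ h\in V_\pi,\ |h|^2\in I\bigr\}.$$
We allow $I=[\lambda_1,\lambda_2]$ with $0<\lambda_1\le\lambda_2<\infty$, and also $I=[0,\infty)$. For goodness of fit, $\mathcal A_n([0,\infty))$ is the entire simplex.

Let $\sigma$ be the uniform law on the unit sphere of $V_\pi$. For $u$ on this sphere, define
$$s(u)=u/\sqrt\pi,\qquad \Delta_\pi(u)=\max_i s_i(u)-\min_i s_i(u).$$
When $i\sim\pi$, the score $s_i(u)$ has mean $0$ and variance $1$. In particular, $\Delta_\pi\ge2$.

For a measure $w$ on $V_\pi$, put $L_w(z)=\int e^{h\cdot z}dw(h)$ and $b_w(u)=u\cdot\nabla L_w(ru)$. For compact $I$, call a probability measure $w$ on $\{|h|^2\in I\}$ *balanced* if $L_w$ equals a constant $c$ on the sphere $|z|=r$. The uniform law on any sphere in this set is an example. Averaging over $|z|=r$ shows that $c>1=L_w(0)$. Convexity along rays then gives
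$$\frac{L_w(z)-c}{|z|-r}\ge\frac{c-1}r>0\qquad(|z|\ne r), \tag{2}$$
and so $b_w>0$. Define
$$K_{[\lambda_1,\lambda_2]}=v_\epsilon\sup_{\pi\in\mathcal C,\ w\text{ balanced}}\frac{\int b_w\Delta_\pi^2\,d\sigma}{\int b_w\,d\sigma},\qquad K_{[0,\infty)}=v_\epsilon\max_{\pi\in\mathcal C}\max_u\Delta_\pi(u)^2 .$$
A quantity is *negligible* if it is $O(n^{-A})$ for every $A$.

**Theorem 5.1 (Main theorem).** *Fix $\epsilon>0$, a sequence $\delta_n\to0$ and an integer $j\ge0$. There is $c_0>0$ such that the following hold for all large $n$.*

*(a) If $j>K_I$, there is an $\epsilon$-differentially private level $\alpha$ test $\psi$ on $n+j$ samples with the following power, uniformly over $p\in\mathcal A_n(I)$. For compact $I$, we have $E_p\psi\ge E_p\phi_n+c_0/n$. For $I=[0,\infty)$, we have $E_p\psi\ge E_p\phi_n$ up to a negligible error.*

*(b) If $j<K_I$, every $(\epsilon,\delta_n)$-differentially private level $\alpha$ test $\psi$ on at most $n+j$ samples has $E_p\psi\le E_p\phi_n-c_0/n$ at some $p\in\mathcal A_n(I)$.*

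Thus privacy costs exactly $\lceil K_I\rceil$ samples when $K_I$ is not an integer, and $K_I$ or $K_I+1$ otherwise. The negligible error in (a) cannot be removed in general. Pearson's goodness of fit test eventually has power one at a point mass, and an $\epsilon$-private level $\alpha$ test never does.

To evaluate $K_I$, put $B_\rho(r)=\int e^{r\rho\,u\cdot u'}d\sigma(u')$ and
$$T_\rho g(u)=B_\rho(r)^{-1}\int e^{r\rho\,u\cdot u'}g(u')\,d\sigma(u').$$
By the Funk–Hecke formula, every spherical harmonic is an eigenfunction of $T_\rho$ with a positive eigenvalue. Each eigenvalue tends to $1$ as $\rho\to\infty$, because the kernel is an approximate identity.

**Lemma 5.2.** *Let $\mathbf g=Z/\sqrt\pi$, where $Z$ is standard Gaussian on $V_\pi$. Then*
$$K_{\{\lambda\}}=\frac{v_\epsilon}{k}\max_{\pi\in\mathcal C}E\bigl(\max_i\mathbf g_i-\min_i\mathbf g_i\bigr)^2,\qquad K_{[0,\infty)}=v_\epsilon\max_{\pi\in\mathcal C}\max_{i,i'}\operatorname{Var}(\mathbf g_i-\mathbf g_{i'}).$$
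*Moreover, $K_{[\lambda_1,\lambda_2]}\to K_{[0,\infty)}$ as $\lambda_2\to\infty$.*

*Proof.* Let $w$ be balanced and supported on one sphere. Integrating $L_w(ru)$ against a spherical harmonic of positive degree shows that $w$ annihilates that harmonic. So $w$ is uniform and $b_w$ is constant. The first formula follows because $Z/|Z|$ is independent of $|Z|$ and $E|Z|^2=k$. The second follows from Cauchy–Schwarz.

For the limit, fix $\pi$ and a polynomial $\chi$ with $0<\chi<1$ on the sphere. For large $\rho$, both $T_\rho^{-1}\chi$ and $T_\rho^{-1}(1-\chi)$ are positive. Hence there is a positive measure on a fixed sphere of radius at least $\sqrt{\lambda_1}$ whose transform at $ru$ is $1-\chi(u)$. There is another on the sphere of radius $\sqrt{\lambda_2}$ whose transform is $\chi(u)$. Their normalized sum is balanced, and $b_w$ is proportional to $\chi+o(1)$ as $\lambda_2\to\infty$. Now choose $\chi$ concentrated near a maximizer of $\Delta_\pi$. The reverse inequality holds because $b_w>0$. ∎

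For goodness of fit, $\mathbf g$ differs by a common shift from a vector of independent $N(0,1/p_i^0)$ variables. This gives the formula in the abstract. For a uniform null,
$$K_{\{\lambda\}}=v_\epsilon\,\frac d{d-1}\,ER_d^2,$$
where $R_d$ is the range of $d$ independent standard normals. Here $ER_4^2=2+(6+2\sqrt3)/\pi$, $ER_{100}^2\approx25.5$, and $ER_d^2\sim8\log d$. For independence with marginals $\pi^{(1)},\pi^{(2)}$,
$$\operatorname{Cov}(\mathbf g_{il},\mathbf g_{i'l'})=\bigl(\mathbf 1\{i=i'\}/\pi^{(1)}_i-1\bigr)\bigl(\mathbf 1\{l=l'\}/\pi^{(2)}_l-1\bigr).$$

### 5.1 Tables Near the Critical Value

From now on $m=n+j$. Estimates are uniform over fibres whose $\hat\pi$ lies in a fixed compact subset of $H_0^+$, and $\tilde O$ hides powers of $\log m$. Put
$$u=z/|z|,\qquad t=\sqrt m\,(|z|-r).$$
The *shell* is the region $|t|\le\log^4m$. For a function $a$ on the unit sphere, $\|a\|$ is its supremum norm plus its Lipschitz constant, and $\|a\|_1=\int|a|\,d\sigma$.

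**Lemma 5.3.** *Let $x$ and $x+e$ be tables with $|e|=O(1)$, each standardized using its own size. Then $\hat\pi(x+e)=\hat\pi(x)+O(1/m)$ and $t(x+e)=t(x)+O(1)$. If $x$ is in the shell, then*
$$t(x+e)=t(x)+e\cdot s(u)+O(m^{-1/2}),\qquad u(x+e)=u(x)+O(m^{-1/2}).$$

*Proof.* The fitted table $\mu(x)=|x|_1\Pi(x/|x|_1)$ is smooth and homogeneous of degree one, and $\log(\mu/p^0)\in\mathcal M$. Hence $\mu(x+e)-\mu(x)=\hat\pi a+O(1/m)$ for a bounded vector $a\in\mathcal M$. It follows that $y=(x-\mu)/\sqrt{\hat\pi}$ changes by
$$e/\sqrt{\hat\pi}-\sqrt{\hat\pi}\,a+O\bigl((1+|y|)/m\bigr).$$
The vector $\sqrt{\hat\pi}\,a$ is orthogonal to $u$. We always have $|y|=O(m)$, and $|y|\asymp\sqrt m$ in the shell. The claims follow by expanding $t=|y|-r\sqrt m$. ∎

**Lemma 5.4.** *Let $\mathcal L$ be a translate in $V_\pi$ of the lattice $\{y/\sqrt{m\pi}:y\in N\cap\mathbb Z^d\}$, and let $\varpi$ be its covolume. For $r/2\le R\le2r$ and $f\in C^{2k}(\{|z|\le3r\})$,*
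$$\varpi\sum_{z\in\mathcal L,\,|z|\le R}f(z)=\int_{|z|\le R}f+O\bigl(m^{-2/3}\|f\|_{C^{2k}}\bigr).$$

*Proof.* After a smooth cutoff and rescaling, assume that $f$ is compactly supported with $\|f\|_{C^{2k}}\le1$. Put $f_R=f\mathbf 1\{|z|\le R\}$. The Fourier transform of a ball is $O((1+|\xi|)^{-(k+1)/2})$. The same bound holds for $f_R$, since $\hat f=O((1+|\xi|)^{-2k})$.

Convolve $f_R$ with a smooth probability density supported in the ball of radius $\rho=m^{-k/(k+1)}$, obtained by scaling a fixed one. By Poisson summation, the lattice sum of the convolution differs from its integral by at most a constant times
$$m^{-k/2}\int|\xi|^{-(k+1)/2}(1+\rho|\xi|)^{-k}d\xi=O(m^{-k/2}\rho^{-(k-1)/2})=O(\rho).$$
Convolution changes $f_R$ by $O(\rho)$ outside the annulus $\bigl||z|-R\bigr|\le\rho$, and by $O(1)$ inside it. The indicator of this annulus is at most the difference of the smoothed indicators of the balls of radii $R\pm2\rho$. Its lattice sum is thus $O(\rho)$, by the same estimate. Finally, $\rho\le m^{-2/3}$ because $k\ge2$. ∎

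Let $\varphi$ be the standard Gaussian density on $V_{\hat\pi}$. The law $P_F$ is proportional to a product of Poisson probabilities with means $m\hat\pi_i$. By Stirling's formula and Pinsker's inequality, $P_F(x)\le m^{O(1)}e^{-\Omega(|z|^2)}$ everywhere, and for $|z|\le\log m$,
$$P_F(x)=\varpi\,\varphi(z)\Bigl(1+\sum_i\frac{z_i^3-3z_i}{6\sqrt{m\hat\pi_i}}+O\Bigl(\frac{1+|z|^6}m\Bigr)\Bigr). \tag{3}$$
The normalization in (3) follows from Poisson summation, since the middle term is odd.

**Lemma 5.5.** *We have $P_F(|z|\le R)=\Pr(\chi_k\le R)+O(m^{-2/3})$ for $r/2\le R\le2r$, and hence $r_F=r+O(m^{-2/3})$. Further, there is $\gamma\in(0,1/6)$ such that, for $i\in\{0,1\}$ and all Lipschitz $a,y$ with $\|y\|\le\log^4m$,*
$$\sqrt m\,E_F\bigl[a(u)t^i(\mathbf 1\{t>y(u)\}-\mathbf 1\{t>0\})\bigr]=-\kappa\int\frac{a\,y^{i+1}}{i+1}\,d\sigma+O(m^{-\gamma}\|a\|). \tag{4}$$

*Proof.* The first claim follows from (3) and Lemma 5.4, as the odd term integrates to zero over a ball.

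For (4), put $\rho=m^{-1/(36k)}$. Take a smooth partition of unity $\{\chi_l\}$ on the sphere with $O(\rho^{1-k})$ members, supports of diameter at most $\rho$, and $C^{2k}$ norms $O(\rho^{-2k})$. Apply (3) and Lemma 5.4 at two radii, with a smooth cutoff near the origin. For constants $y_1<y_2$ of size $O(\log^4m)$ this gives
$$\sqrt m\,E_F[\chi_l(u)\mathbf 1\{y_1<t\le y_2\}]=\kappa(y_2-y_1)\int\chi_l\,d\sigma+O(\rho^{-2k}m^{-1/6}).$$
This handles $a=\chi_l$, constant $y$ and $i=0$. For $i=1$, use the identity
$$t(\mathbf 1\{t>y\}-\mathbf 1\{t>0\})=\int_0^y(\mathbf 1\{t>y\}-\mathbf 1\{t>y'\})\,dy'.$$
In general, replace $a$ and $y$ on the support of each $\chi_l$ by their values at one point. They change by $O(\rho\|a\|)$ and $\tilde O(\rho)$, and the interval estimate above bounds the effect of both changes. Summing over $l$ gives a total error of $\tilde O(\rho+m^{-1/12})\|a\|$. ∎

We say that a test $\chi$ has *spread* $W$, a function on the sphere, if $|\chi-\mathbf 1\{t>0\}|\le e^{-\Omega(\log^3m)}$ outside the shell and, for $i\in\{0,1\}$ and all Lipschitz $a$,
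$$\sqrt m\,E_F\bigl[a(u)t^i(\chi-\mathbf 1\{t>0\})\bigr]=-\frac{i\kappa}2\int aW\,d\sigma+O(m^{-\gamma}\|a\|). \tag{5}$$
Suppose that $Y$ is a random function on the sphere, with $EY(u)=0$ and with $\|Y\|$ having exponential tails. Averaging (4) over $Y$ shows that the test $\Pr(t>Y(u))$ has spread $EY(u)^2$.

The next lemma shows that discarding $j$ samples acts like noise of variance $j$.

**Lemma 5.6.** *Let $\bar\phi$ be the test on $m$ samples that deletes $j$ records at random and applies $\phi_n$. Then $E_p\bar\phi=E_p\phi_n$ and $E_F\bar\phi=\alpha$. There is a constant $T_0$ such that $\bar\phi=\mathbf 1\{t>0\}$ for $|t|\ge T_0$. The test $\bar\phi$ has spread $j$.*

*Proof.* The retained records are $n$ independent draws from $p$, which gives the first identity. Their fibre and the deleted records determine $F$, which gives the second. Lemmas 5.3 and 5.5 give $T_0$.

For $|t|<T_0$, the deleted labels $i_1,\dots,i_j$ are within $O(m^{-1/2})$ in total variation of independent draws from $\hat\pi$. Put $Y=s_{i_1}+\dots+s_{i_j}$. By the same two lemmas, $\phi_n$ outputs $\mathbf 1\{t>Y(u)\}$ unless $|t-Y(u)|=O(m^{-1/6})$. By (4), this exception has $P_F$-probability $O(m^{-1/2-\gamma})$ for each choice of labels. Under independent draws, $Y(u)$ has mean $0$ and variance $j$. ∎

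For a smooth function $f$ on $V_{\hat\pi}$, write $a(u)=f(ru)$ and $b(u)=u\cdot\nabla f(ru)$. Call a family of such functions *tame* if, uniformly over the family, the derivatives of each fixed order (including zero) are $\tilde O(1+\|a\|_1)$ on the shell, and $E_F|f|\le(1+\|a\|_1)e^{O(\log^2m)}$.

**Lemma 5.7.** *For tame $f$, we have $m^{1/2-\gamma}\|a\|=o(1+\sqrt m\|a\|_1)$. If also $\chi$ has spread $W$, then*
$$m\,E_F[f(z)(\chi-\mathbf 1\{t>0\})]=-\frac\kappa2\int bW\,d\sigma+o(1+\sqrt m\|a\|_1).$$

*Proof.* On a coordinate ball of radius $\rho$ in the sphere, approximate $a$ by its Taylor polynomial of degree $l$. Equivalence of norms on polynomials of degree $l$ gives
$$\|a\|\le O(\rho^{-k}\|a\|_1)+\tilde O\bigl(\rho^l(1+\|a\|_1)\bigr).$$
Taking $\rho=m^{-\gamma/(2k)}$ and $l\ge2k/\gamma$ proves the first claim.

The region outside the shell contributes $o(1+\|a\|_1)$ to the second. The shell has probability $\tilde O(m^{-1/2})$, and on it
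$$f=a(u)+b(u)t/\sqrt m+\tilde O\bigl((1+\|a\|_1)/m\bigr). \tag{6}$$
Apply (5) to the first two terms and use the first claim. ∎

### 5.2 Distance-Score Test: `DistChi`

By Lemma 5.3, $t/\Delta_{\hat\pi}(u)$ approximates the signed number of records separating a table from the critical boundary. We add nearly geometric noise to this score. We then adjust the rejection probabilities near the boundary, to make the level exact and to distribute power among directions.

Assume $j>K_I$. Let $G$ be the distribution function of the sum of a two-sided geometric variable with parameter $\epsilon'<\epsilon$ and an independent uniform variable on $[-\tau,\tau]$, where $0<\tau<1/2$. Its variance is $v'=v_{\epsilon'}+\tau^2/3$. Let $\mathcal C_1$ be a compact neighborhood of $\mathcal C$ in $H_0^+$, and $\mathcal C_2$ a compact neighborhood of $\mathcal C_1$.

Take $\epsilon'$ close to $\epsilon$, and take $\tau$ and the neighborhoods small. Then for some $g_0>0$ and all $\pi\in\mathcal C_2$,
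$$\begin{cases}\int b_w(j-v'\Delta_\pi^2)\,d\sigma\ge2g_0\ \text{ for all balanced }w,&I\text{ compact},\\[2pt] j-v'\Delta_\pi^2\ge2g_0,&I=[0,\infty).\end{cases} \tag{7}$$
In the first case this uses that balanced pairs $(\pi,w)$, with $\pi$ in a compact set, form a weakly compact set on which the integral is continuous.

Let $H=\log^3m$. Let $S(x)$ be $t/\Delta_{\hat\pi}(u)$ clipped to $[-H,H]$, with $S=-H$ if $z=0$. For a sufficiently small constant $\eta>0$ and a function $\beta:F\to[-\eta,\eta]$, put
$$\psi_\beta(x)=G(S(x))+\beta(x)\mathbf 1\{0<t\le1\}.$$

We choose $\beta$ using a convex class $\mathcal F$ of functions on $V_{\hat\pi}$.

- For compact $I$, the class consists of the convex combinations of the functions $e^{h\cdot z}$ with $\sqrt{\lambda_1}-m^{-1/4}\le|h|\le\sqrt{\lambda_2}+m^{-1/4}$, plus arbitrary constants.
- For $I=[0,\infty)$, it consists of the convex combinations of the functions $(e^{h\cdot z}-1-h\cdot z)/B'_{|h|}(r)$ with $0<|h|\le\log m$, plus arbitrary affine functions. The prime denotes the derivative in $r$.

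Let $\beta_F$ be a fixed solution of the linear program
$$\max_{\beta:F\to[-\eta,\eta]}\ \inf_{f\in\mathcal F}\ E_F[f(z)(\psi_\beta-\bar\phi)]. \tag{8}$$

> **Algorithm 1: `DistChi`$(x)$**
>
> 1. Let $D(x)$ be the least number of record changes that turn $x$ into a table with $\hat\pi\in\mathcal C_1$.
> 2. If $D(x)\ge2H$, set $\psi(x)=G(-H)$.
> 3. Otherwise, let $F$ be the fibre of $x$ and set $\psi(x)=\min\{\psi_{\beta_F}(x),\,G(H-D(x))\}$.
> 4. Reject with probability $\psi(x)$.

For goodness of fit there is only one fibre, and $D\equiv0$.

**Lemma 5.8.** *For small $\eta$ and large $m$, the value of (8) is at least $\kappa g_0/(8m)$ on every fibre with $\hat\pi\in\mathcal C_2$.*

*Proof.* The objective is affine in each variable, and $\beta$ ranges over a compact convex set. By the minimax theorem, it suffices to find a suitable $\beta$ for each $f\in\mathcal F$.

We first check that $\mathcal F$ is tame. We have $B'_\rho(r)\gtrsim\rho^2$ for $\rho\le1$, and $B'_\rho(r)\gtrsim\rho^{-k}e^{r\rho}$ for $\rho\ge1$. So in both cases the generating functions have derivatives $\tilde O(1)$ on the shell. Their absolute means are $e^{O(\log^2m)}$ by the tail bound for $P_F$. The coefficients of the affine part are bounded by a multiple of its $L^1$ norm on the sphere, which is at most $\|a\|_1+\tilde O(1)$.

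Take $\beta=\eta\operatorname{sign}a(u)$. By (4), (6) and the first claim of Lemma 5.7,
$$mE_F[f\beta\,\mathbf 1\{0<t\le1\}]\ge\eta\kappa(\sqrt m\|a\|_1-\|b\|_1)-o(1+\sqrt m\|a\|_1).$$
The test $G(S)$ is within $G(-H)$ of $\Pr(t>Y_0\Delta_{\hat\pi}(u))$ with $Y_0\sim G$, so it has spread $v'\Delta_{\hat\pi}^2$. Lemmas 5.6 and 5.7 now give
$$mE_F[f(\psi_\beta-\bar\phi)]\ge\frac\kappa2\Bigl(\eta\sqrt m\|a\|_1+\int b\,(j-v'\Delta_{\hat\pi}^2)\,d\sigma-2\eta\|b\|_1\Bigr)-o(1). \tag{9}$$

*Compact $I$.* Here $b$ is uniformly bounded, so we may take $2\eta\|b\|_1\le g_0/2$. There is $\vartheta>0$ such that, for large $m$, the integral in (9) is at least $g_0$ whenever $\|a\|_1\le\vartheta$. Otherwise a weak limit of the mixing measures, along a sequence with $\|a\|_1\to0$ and $m\to\infty$, would be balanced and would violate (7). So (9) is at least $\kappa g_0/4-o(1)$ when $\|a\|_1\le\vartheta$. When $\|a\|_1>\vartheta$, it tends to infinity uniformly.

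*The case $I=[0,\infty)$.* The normalization gives $\int b\,d\sigma=1$. Since $f$ is convex, $b(u)\ge(a(u)-f(0))/r$ and $f(0)\le\int a\,d\sigma$. Hence $\int b_-\,d\sigma\le2\|a\|_1/r$, while $\int b_+\,d\sigma\ge1$. For $\eta\le g_0/2$, (7) shows that the bracket in (9) is at least
$$g_0+\bigl(\eta\sqrt m-2(j+2\eta)/r\bigr)\|a\|_1\ge g_0.\qquad∎$$

## 6 Privacy and Significance Results

**Theorem 6.1.** *For small $\eta$ and large $m$, `DistChi` is $\epsilon$-differentially private and has level $\alpha$ on all of $H_0$.*

*Proof.* Let $x,x'$ be neighbors whose estimates lie in $\mathcal C_2$. If either is in the shell, Lemma 5.3 gives $|S(x)-S(x')|\le1+o(1)$. Otherwise both scores are clipped to the same value.

We have $G(y+1)\le e^{\epsilon'}G(y)$. Also $\log G$ is Lipschitz: near an integer $l$, the density is at most the geometric mass at $l$ divided by $2\tau$, while $G$ is at least the mass at $l-1$. By symmetry, the corresponding facts hold for $1-G$. So $G(S)$ satisfies (1) with parameters $(\epsilon'+o(1),0)$.

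On $\{0<t\le1\}$, the value $G(S)$ is bounded away from $0$ and $1$. Adding $\beta$ therefore multiplies the rejection and acceptance probabilities by $1+O(\eta)$. For small $\eta$, it follows that $\psi_{\beta_F}$ satisfies (1) with $(\epsilon,0)$, however $\beta_F$ varies between fibres.

Tables with $D\le2H+1$ have estimates in $\mathcal C_2$. On them $G(-H)\le\psi_{\beta_F}\le G(H)$, so
$$\psi=\min\{\psi_{\beta_F},\,G(\max\{H-D,-H\})\}.$$
Both arguments satisfy (1) with $(\epsilon,0)$, and so does their minimum. For every remaining pair of neighbors, both values of $\psi$ are $G(-H)$. This proves privacy.

The class $\mathcal F$ is closed under adding constants, so Lemma 5.8 forces $E_F\psi_{\beta_F}=E_F\bar\phi=\alpha$. On fibres with $\hat\pi\in\mathcal C_2$ we have $\psi\le\psi_{\beta_F}$. On all other fibres $\psi=G(-H)\le\alpha$. Thus $E_F\psi\le\alpha$ on every fibre. This gives the level on $H_0^+$, and continuity extends it to $H_0$. ∎

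## 7 Power Results

### 7.1 Power Analysis of `DistChi`

*Proof of Theorem 5.1(a).* Privacy and level are given by Theorem 6.1. Let $p=\pi+\sqrt\pi\,h/\sqrt n\in\mathcal A_n(I)$. By Hoeffding's inequality, outside an event of negligible probability,
$$|x/m-p|\le m^{-1/2}\log^{3/4}m. \tag{10}$$
So it suffices to consider fibres with $|\hat\pi-\pi|=\tilde O(m^{-1/2})$. On these $D=0$ and $\psi=\psi_{\beta_F}$.

Suppose that $|h|\le\frac12\log m$. Under $p$, the conditional law on $F$ is proportional to $e^{h'\cdot z}P_F$, where $h'$ is the projection of $\sqrt{m\hat\pi}\log(p/\pi)$ onto $V_{\hat\pi}$. Here $|h'|=|h|+\tilde O(m^{-1/2})$. The conditional power difference is
$$E_F[e^{h'\cdot z}(\psi-\bar\phi)]\big/E_F[e^{h'\cdot z}].$$

For compact $I$, Lemma 5.8 bounds the numerator below by $\kappa g_0/(8m)$. The denominator is $O(1)$ by (3) and the tail bound. Averaging over fibres proves the claim.

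For $I=[0,\infty)$, the class $\mathcal F$ is closed under adding affine functions. Lemma 5.8 therefore forces $E_F[z(\psi-\bar\phi)]=0$ as well as $E_F[\psi-\bar\phi]=0$, and then shows that the numerator is nonnegative. It remains to treat $|h|>\frac12\log m$. In that case (10) and the smoothness of $\Pi$ give $|z|\ge2r$. Then $\psi=G(H)$, which differs negligibly from $1$. ∎

### 7.2 A Lower Bound for All Private Tests

We construct priors for which Pearson's boundary is nearly the Bayes boundary. We then apply Lemma 3.1 along lines of tables that cross it.

*Proof of Theorem 5.1(b).* By Lemma 5.2 we may assume that $I$ is compact. Since a test may discard records, we may assume that it uses $m=n+j$ of them. If (b) fails, then along a subsequence there are $(\epsilon,\delta_n)$-private level $\alpha$ tests $\psi$ with
$$E_p\psi\ge E_p\bar\phi-o(1/m)\quad\text{uniformly on }\mathcal A_n(I). \tag{11}$$

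Locally, identify the spaces $V_\pi$ with $\mathbb R^k$ by isometries that are smooth in $\pi$. Being balanced then does not depend on $\pi$, and $\Delta_\pi$ is continuous in $\pi$. So there are $\pi^*$ in the interior of $\mathcal C$ and a balanced $w$ such that, with $b=b_w$ and $\Delta=\Delta_{\pi^*}$,
$$j\int b\,d\sigma<v_\epsilon\int b\Delta^2\,d\sigma. \tag{12}$$
Let $c$ be the value of $L_w$ on $|z|=r$. Fix a small $\zeta>0$, take $J$ from Lemma 3.1, and put $T=T_0+(J+1)(\max\Delta+1)$. Then fix $\vartheta>0$ with $T\vartheta\le\zeta$ and $3\vartheta<(c-1)/r$.

**Step 1: Integrating out the null parameter.** Let $\nu=d-1-k$. Let $\xi\in\mathbb R^\nu$ be affine coordinates for the coset $\pi+N$, centered at $\pi^*$. Put $p(\xi,y)=\pi(\xi)+\sqrt{\pi(\xi)}\,y$, so that $x/m=p(\hat\xi,z/\sqrt m)$. Let $\omega$ be the probability density proportional to $(\varrho^2-|\xi|^2)_+^3$, where the constant $\varrho$ is chosen in Step 2. For $|h|^2\le\lambda_2$, define
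$$M_h(x)=\int\operatorname{Mult}\bigl(x;m,p(\xi,h/\sqrt n)\bigr)\,\omega(\xi)\,d\xi .$$
If $\nu=0$, there is no integral and $\omega=1$. By Hoeffding's inequality, we may restrict to tables with $|z|\le\log m$ and $|\hat\xi|\le\varrho+m^{-1/4}$, at negligible cost.

Write $\operatorname{Mult}(x;m,p)=\operatorname{Mult}(x;m,x/m)\,e^{-m\mathrm{KL}(x/m\|p)}$ and substitute $\xi=\hat\xi+\xi'/\sqrt m$. By Pinsker's inequality, the range $|\xi'|>\log^2m$ contributes $e^{-\Omega(\log^4m)}$. Since $\partial_\xi\log\pi\in\mathcal M=N^\perp$, the Fisher information at $(\hat\xi,0)$ is block diagonal, with blocks $\mathcal J(\hat\xi)$ and the identity. On the remaining range, Taylor's theorem gives
$$m\mathrm{KL}=\tfrac12|z-h|^2+\tfrac12\xi'^{\top}\mathcal J(\hat\xi)\xi'+m^{-1/2}\,(\text{a cubic in }z,h,\xi')+\tilde O(1/m).$$
The density $\omega$ is $C^2$, and its linear Taylor term is odd in $\xi'$. Integrating gives
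$$M_h(x)=\Gamma(x)\,e^{h\cdot z-|h|^2/2}\Bigl[\omega(\hat\xi)\bigl(1+m^{-1/2}R_{\hat\xi}(z,h)\bigr)+\tilde O(1/m)\Bigr]. \tag{13}$$
Here $R_\xi$ is a polynomial whose coefficients are continuous in $\xi$ and independent of $\omega$. The factor $\Gamma(x)$ is a constant multiple of
$$m^{-\nu/2}\det\mathcal J(\hat\xi)^{-1/2}\operatorname{Mult}(x;m,x/m)\,e^{-|z|^2/2}.$$
By Stirling's formula and (3), $\Gamma(x)\asymp m^{-\nu}P_F(x)$.

**Step 2: Cancelling the term of order $m^{-1/2}$.** For a finite measure $w'$ on $\{|h|^2=\lambda_1\}$ and a constant $c'$, put
$$\mathcal E_\xi(z)=\int e^{h\cdot z}\bigl(R_\xi(z,h)-R_\xi(z,0)\bigr)\,dw(h)+L_{w'}(z)-c'.$$
Polynomials are uniformly dense on the sphere, and $T_{\sqrt{\lambda_1}}$ maps them onto themselves. So some signed $w'$ with polynomial density makes $|\mathcal E_0|\le\vartheta$ on $|z|=r$. Adding a multiple of the uniform measure and adjusting $c'$ makes $w'$ positive.

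Now choose $\varrho$ so small that three conditions hold for $|\xi|\le2\varrho$: we have $\pi(\xi)\in\mathcal C$; we have $|\mathcal E_\xi|\le2\vartheta$ on $|z|=r$; and each score $s_i(u)$ is within $\zeta/2$ of its value at $\pi^*$. Define the signed measure
$$\Phi=\int e^{|h|^2/2}M_h\,d\bigl(w+w'/\sqrt m\bigr)(h)-\bigl(c+c'/\sqrt m\bigr)M_0 .$$
The test $\psi$ has level $\alpha$, and $\bar\phi$ has Type I error exactly $\alpha$. Together with (11), this gives
$$m\sum_x\Phi(x)\bigl(\psi(x)-\bar\phi(x)\bigr)\ge-o(1). \tag{14}$$

Put $f_0=L_w-c+\mathcal E_{\hat\xi}/\sqrt m$ and $\Lambda=1+L_w+L_{w'}$. By (13),
$$\Phi=\Gamma\Bigl[\omega(\hat\xi)\bigl(1+m^{-1/2}R_{\hat\xi}(z,0)\bigr)f_0+\tilde O(\Lambda/m)\Bigr]. \tag{15}$$
Call a fibre *good* if $\omega(\hat\xi)\ge m^{-1/4}$. On good fibres, $f:=\Phi/M_0=f_0+\tilde O(m^{-3/4}\Lambda)$.

For large $m$, both $f$ and $f_0$ have the sign of $t$ when $|t|\ge1$. For $|z|\le2r$, this follows from (2) and the bound $|\mathcal E_{\hat\xi}|\le2\vartheta+O(|t|/\sqrt m)$. For $2r<|z|\le\log m$, the terms involving $L_{w'}$ have a nonnegative sum. The other terms total at least $(1-o(1))L_w-c-o(1)$, which is positive by (2). For $|t|\le T$, Taylor's theorem gives
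$$|\sqrt m\,f-b(u)t|\le3\vartheta, \tag{16}$$
and likewise for $f_0$.

**Step 3: Reducing to the boundary.** Consider a fibre that is not good. There $f_0(\psi-\bar\phi)\le0$ for $|t|>T$. The set $|t|\le T$ has $P_F$-probability $O(m^{-1/2})$, and on it $f_0=O(m^{-1/2})$. Also $E_F\Lambda=O(1)$. By (15), the fibre contributes at most $\tilde O(m^{-\nu})$ to the left side of (14).

The values $\hat\xi$ of distinct fibres lie on a lattice of mesh $\asymp1/m$. Those under consideration lie within $O(m^{-1/12})$ of the sphere $|\xi|=\varrho$, so there are $O(m^{\nu-1/12})$ of them. Their total contribution is at most $o(1)$.

On good fibres, the terms with $|t|>T$ are nonpositive. For the other terms we use (16), the factorization $M_0(x)=M_0(F)P_F(x)$, Lemma 5.6, and the identity
$$t(\psi-\bar\phi)=-|t|\,|\psi-\mathbf 1\{t>0\}|-t(\bar\phi-\mathbf 1\{t>0\}).$$
Then (14) yields
$$\mathcal R:=\sqrt m\sum_{x\text{ good},\,|t|\le T}M_0(x)\,b(u)\,|t|\,|\psi-\mathbf 1\{t>0\}|\ \le\ \frac{\kappa j}2\int b\,d\sigma+6\kappa T\vartheta+o(1). \tag{17}$$

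**Step 4: Applying privacy.** Take a Lipschitz partition of unity $\{\chi_{ii'}\}$ on the sphere, with $\chi_{ii'}$ supported where $s_i-s_{i'}\ge\Delta-\zeta$ at $\pi^*$. Split $\mathcal R$ by inserting these weights, and fix one pair $(i,i')$. Let $y(u)=s_i(u)-s_{i'}(u)$, evaluated at $\hat\pi$. On the support of $\chi_{ii'}$ we have $|y-\Delta|\le2\zeta$.

Call $x$ a *start* if $\omega(\hat\xi)\ge2m^{-1/4}$, $\chi_{ii'}(u)>0$, and $\zeta<t\le y(u)-\zeta$. Its *chain* consists of the tables $x_l=x+l(e_i-e_{i'})$ for $-J\le l<J$. With $\theta=t/y(u)$, Lemma 5.3 gives
$$t(x_l)=y(u)(l+\theta)+o(1).$$
Hence the chain stays in good fibres, has $|t|\le T$, and satisfies $t(x_l)>0$ exactly when $l\ge0$. The same formula, for $0<l<2J$, shows that $x_l$ is not a start. So the chains are disjoint.

Along a chain, $b$ and $\chi_{ii'}$ change by $o(1)$. By (13), $M_0$ changes by a factor $1+o(1)$. Lemma 3.1 shows that the chain contributes at least
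$$\sqrt m\,M_0(x)\bigl[\chi_{ii'}(u)\,b(u)\,y(u)\,(v_\epsilon/2-\zeta)-o(1)\bigr].$$
We sum over the starts in each fibre using (4), which supplies the factor $\kappa(y-2\zeta)$. The fibres with $\omega(\hat\xi)\ge2m^{-1/4}$ have $M_0$-mass tending to $1$, because $\hat\xi-\xi\to0$ in probability. Summing also over pairs gives
$$\mathcal R\ge\frac{\kappa v_\epsilon}2\int b\Delta^2\,d\sigma-O(\zeta)-o(1).$$
Since $T\vartheta\le\zeta$, this and (17) contradict (12) when $\zeta$ is small. ∎

### 7.3 Comparison with Tests on Noisy Counts

Consider goodness of fit. Let $Z$ be a noise vector, independent of the data, with a fixed law, mean zero and exponential tails. Let $\chi$ be the test on $m=n+j$ samples that rejects for large values of a statistic
$$Q^2=(1+O(1/m))\sum_i\frac{(x_i+Z_i-mp_i^0)^2}{mp_i^0},$$
calibrated to have Type I error exactly $\alpha$.

**Theorem 7.1.** *Put $K_Z=\int\operatorname{Var}(s(u)\cdot Z)\,d\sigma(u)$. Let $p=p^0+\sqrt{p^0}\,h/\sqrt n$, with $h$ uniform on the sphere $|h|^2=\lambda>0$. The average of $E_p\chi-E_p\phi_n$ over $h$ is*
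$$\frac{\kappa\,e^{-\lambda/2}B'_{\sqrt\lambda}(r)}{2n}\,(j-K_Z)+o(1/n).$$

*Proof.* Except with probability $e^{-\Omega(\log^3m)}$, we have $|Z|\le\log^3m$. Then $\sqrt m(Q-r)$ equals $t+O(\log^3m)$ everywhere, and equals $t+s(u)\cdot Z+\tilde O(m^{-1/2})$ on the shell. By Lemma 5.5, the rule $\sqrt m(Q-r)>y$ has Type I error $\alpha-\kappa y/\sqrt m+O(m^{-1/2-\gamma})$ for $|y|\le1$. The exact cutoff is thus $y=O(m^{-\gamma})$. By (4), $\chi$ has spread $\operatorname{Var}(s(u)\cdot Z)$.

The likelihood ratio of $p$ to $p^0$ is $\exp(h'\cdot z+c_h)$, where $h'=h+O(m^{-1/2})$ and $c_h=-\lambda/2+O(m^{-1/2})$. Let $f$ be its average over $h$, minus the constant $e^{-\lambda/2}B_{\sqrt\lambda}(r)$. Both tests have Type I error $\alpha$, so the average power difference is $E_F[f(\chi-\bar\phi)]$. The function $f$ is tame, with $\|a\|_1=O(m^{-1/2})$ and $b=e^{-\lambda/2}B'_{\sqrt\lambda}(r)+o(1)$. Lemma 5.7 completes the proof. ∎

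The statistics of [GLRV16] use independent noise of a common variance $\varsigma^2$. The projected statistic of [KR17] has the form above with the noise vector centered by its coordinate average. Since $\int s_is_{i'}\,d\sigma=(\mathbf 1\{i=i'\}/p_i^0-1)/(d-1)$, their respective costs are
$$K_Z=\frac{\varsigma^2}{d-1}\sum_i\Bigl(\frac1{p_i^0}-1\Bigr)\qquad\text{and}\qquad K_Z=\frac{\varsigma^2}d\sum_i\frac1{p_i^0}.$$
Both equal $\varsigma^2d$ for a uniform null. The table in Section 1.1 uses $\varsigma^2=8/\epsilon^2$ for Laplace noise and $\varsigma^2=4\log(2/\delta)/\epsilon^2$ for Gaussian noise.

For both statistics, $\operatorname{Var}(s(u)\cdot Z)\ge\varsigma^2\Delta_{p^0}(u)^2/2$. With Laplace noise, therefore, $K_Z>2K_{\{\lambda\}}$ for every null. For a uniform null, the ratio $K_Z/K_{\{\lambda\}}$ is $\Omega(d/\log d)$.

## 8 Conclusion

For fixed $\epsilon$ and at least two degrees of freedom, a private test can recover the power of Pearson's test with a constant number of additional samples, and Theorem 5.1 identifies the least such number. The threshold is the variance of geometric noise times the squared local sensitivity $\Delta^2$. This sensitivity is averaged over directions for a single effect size, and maximized over directions for the whole power function. It remains open to obtain explicit bounds on the required $n$ and to allow the number of cells to grow with $n$.
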